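\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\bk}{\mathbb{K}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Fu}{F_{\mathrm{u}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}

\begin{document}
\title{A Coupling Proof of the Asymptotic Equivalence\\ for the Generalized Empirical $F$-Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:}
Uniform designs offer a way to select subdata from a large data set without assuming a model.
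The approach rests on a theorem of Zhang, Zhou, Zhou and Zhang: for data with independent coordinates and bounded multiplicities, the squared generalized empirical $F$-discrepancy (GEFD) of a point set differs from the squared generalized $\ell_2$-discrepancy of its rank transform by $O(1/N^*)$, where $N^*$ is the least number of distinct values in a coordinate.
In this paper, we give a short proof of that theorem.
The rank-transformed data can be generated by rounding a uniform random point upward, and a Lipschitz kernel changes little under this rounding.
The proof treats all coordinates at once, gives an explicit constant, and does not require a product kernel.
Examples show that the rate is exact and that the triangle inequality for discrepancies does not deliver it.

\section{Introduction}\label{Sect:Intro}

When a data set $\cx=\{\bx_1,\dots,\bx_N\}\subset\br^s$ is too large to be analyzed as a whole, one may work with a small set $\cp$ that stands in for it.
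If a model is given, it can guide the choice of $\cp$, as in Wang et al.~\cite{W18} for logistic regression and Wang et al.~\cite{W19} for linear regression.
Otherwise, it is natural to ask that $\cp$ reproduce the distribution of $\cx$.
The support points of Mak and Joseph~\cite{M18} have this aim, and uniform designs~\cite{FW94} achieve it when the target is uniform on a cube.

Zhang et al.~\cite{Z22} brought uniform designs to bear on general data through the generalized empirical $F$-discrepancy (GEFD).
Their main result, Theorem~1 of \cite{Z22}, says that under joint independence the GEFD is asymptotically equivalent to the generalized $\ell_2$-discrepancy of Hickernell~\cite{H98}.
Their proof factorizes two multiple integrals over the coordinates, estimates one-dimensional Riemann sums by the mean value theorem, bounds a sum of squared marginal counts, iterates the estimate for a double integral, and multiplies the resulting expansions together.
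We know of no other proof.
Recently, Qu et al.~\cite[Proposition~1]{Q26} compared the two criteria by the triangle inequality.
Their comparison needs no independence, but it leaves the discrepancy of the transformed full data as a remainder, and Section~\ref{Sect:Examples} shows that this remainder can be too large to give the theorem.

Our starting point is the change of variables of Li et al.~\cite[Theorem~1]{L20}.
For a continuous distribution with independent coordinates, they showed that inverting the marginal distribution functions preserves the discrepancy exactly, provided that the kernel is transformed as well.
We apply the same substitution to empirical distribution functions.
A distribution function composed with its inverse is then a rounding map rather than the identity, and the theorem follows by bounding how far this map moves a point.

The tools are standard.
They are inverse transform sampling~\cite{D86}, the expression of a squared kernel distance as an expectation~\cite{G12}, and the comparison of Lipschitz functions under a coupling, which is the elementary half of Kantorovich--Rubinstein duality~\cite{V09}.
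P\'oczos et al.~\cite[Lemma~6]{P12} used the same Lipschitz estimate for kernels to control the effect of rank transformation on a random sample.
The cells on which the rounding map is constant are those of the empirical checkerboard copula; see Genest et al.~\cite{G14}.
Our contribution is to combine these tools into a proof of a few lines.

Section~\ref{Sect:GEFD} writes both discrepancies as expectations.
Section~\ref{Sect:Property} states the equivalence theorem and, for completeness, the empirical Koksma--Hlawka inequality of \cite{Z22}.
Section~\ref{Sect:Inversion} draws the consequence for subsampling, Section~\ref{Sect:Examples} gives two examples, and Section~\ref{Sect:Conclusion} concludes.
The proofs are collected in the Appendix and use no result of \cite{Z22}.

\section{Generalized Empirical $F$-Discrepancy}\label{Sect:GEFD}

Throughout, point sets are finite, nonempty and counted with multiplicity.
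A \emph{draw} from a point set is one of its members chosen with equal probabilities.
Let $C^s=[0,1]^s$, let $\Fu$ be the uniform distribution on $C^s$, and let $\bk$ be a kernel on $C^s\times C^s$, that is, a symmetric and non-negative definite function.
The squared generalized $\ell_2$-discrepancy of a point set $\cd\subset C^s$ is
\begin{equation}\label{uniform}
D^2(\cd;\Fu,\bk)=\E\big[\bk(\bU,\bU')-2\bk(\bU,\bZ)+\bk(\bZ,\bZ')\big],
\end{equation}
where $\bU,\bU'$ are uniform on $C^s$, $\bZ,\bZ'$ are draws from $\cd$, and all four are independent.

Let $F_{\cx}$ be the empirical cumulative distribution function (ECDF) of $\cx$.
Write $F_j$ for the ECDF of the $j$th coordinate and $N_j$ for the number of distinct values of that coordinate, and put $N^*=\min_j N_j$.
The rank transformation is
$$T_{\cx}(\bx)=\big(F_1(x_1),\dots,F_s(x_s)\big),\qquad \bx\in\br^s.$$

\begin{defi}[Zhang et al.~\cite{Z22}]
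The squared GEFD of a point set $\cp\subset\br^s$ with respect to $\cx$ is
\begin{equation}\label{gefd}
D^2(\cp;\cx,\bk)=\E\big[\bk(T_{\cx}(\bX),T_{\cx}(\bX'))-2\bk(T_{\cx}(\bX),\bZ)+\bk(\bZ,\bZ')\big],
\end{equation}
where $\bX,\bX'$ are draws from $\cx$, $\bZ,\bZ'$ are draws from $T_{\cx}(\cp)$, and all four are independent.
\end{defi}

Writing the three expectations in (\ref{gefd}) as double sums gives the formula in \cite{Z22}.

For $u\in[0,1]$, let $F_j^{-1}(u)$ be the smallest observed value $x$ of the $j$th coordinate with $F_j(x)\ge u$.
Define
$$T_{\cx}^{-1}(\bu)=\big(F_1^{-1}(u_1),\dots,F_s^{-1}(u_s)\big),\qquad R=T_{\cx}\circ T_{\cx}^{-1}:C^s\to C^s.$$
We call $R$ the \emph{rounding map}, since it rounds each $u_j$ up to the nearest positive value of $F_j$.

\section{Properties of the GEFD}\label{Sect:Property}

For $\cd=T_{\cx}(\cp)$, the expressions (\ref{uniform}) and (\ref{gefd}) differ only in that uniform points are replaced by transformed draws from $\cx$.
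Under joint independence, the rounding map carries out this replacement, which leads to the following result.

\begin{theorem}\label{main}
Suppose that no point occurs in $\cx$ more than $c_1$ times, that
\begin{equation}\label{ind}
F_{\cx}(\bx)=\prod_{j=1}^s F_j(x_j)\qquad\text{for all }\bx\in\br^s,
\end{equation}
and that
\begin{equation}\label{lip}
|\bk(\bu,\bv)-\bk(\bu',\bv)|\le L\|\bu-\bu'\|_\infty\qquad\text{for all }\bu,\bu',\bv\in C^s.
\end{equation}
Then every point set $\cp\subset\br^s$ satisfies
\begin{equation}\label{bound}
\big|D^2(\cp;\cx,\bk)-D^2(T_{\cx}(\cp);\Fu,\bk)\big|\le\frac{4Lc_1}{N^*}.
\end{equation}
In particular, if $\bk(\bu,\bv)=\prod_{j=1}^sK(u_j,v_j)$ for a kernel $K$ with $|K(u,v)-K(u',v)|\le c_2|u-u'|$, then (\ref{lip}) and (\ref{bound}) hold with $L=sc_2M^{s-1}$, where $M=\max|K|$.
\end{theorem}

The last assertion is Theorem~1 of \cite{Z22}, with its $O(1/N^*)$ term made explicit.
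It covers the centered, wrap-around and mixture discrepancies, and the bound depends neither on $\cp$ nor on its size.

\begin{remark}\rm
The multiplicity bound serves only to show that the jumps of $F_j$ are at most $c_1/N_j$.
This fact is implicit in the counting inequalities of \cite{Z22}; we read it off from a single line through the data.
Without any multiplicity bound, (\ref{bound}) holds with $c_1/N^*$ replaced by the largest jump of $F_1,\dots,F_s$.
\end{remark}

The second theorem of \cite{Z22} is logically separate from the first.
It involves the variation of Hickernell~\cite{H98}, which is defined for product kernels with factor
\begin{equation}\label{family}
K(u,v)=1+\beta^2\Big[\int_0^1\lambda'(t)^2\dd t+\lambda(u)+\lambda(v)+\tfrac12B_2(|u-v|)+B_1(u)B_1(v)\Big].
\end{equation}
Here $\beta>0$, $\lambda$ is Lipschitz with $\int_0^1\lambda=0$, $B_1(t)=t-\frac12$ and $B_2(t)=t^2-t+\frac16$.
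Put $\cl h=\int_0^1(h-\lambda'h')$.
For $\vartheta\subseteq\cs=\{1,\dots,s\}$, let $\cl_\vartheta$ apply $\cl$ in each coordinate in $\vartheta$, and let $\partial_\vartheta$ differentiate once in each such coordinate.
The admissible functions $f$ are those with square-integrable mixed first derivatives, that is, the members of the $s$-fold Hilbert tensor product of the Sobolev space $H^1[0,1]$.
Their generalized $\ell_2$-variation is given by
$$V_2^2(f,\bk)=\sum_{\emptyset\ne\vartheta\subseteq\cs}\beta^{-2|\vartheta|}\,\big\|\partial_\vartheta\cl_{\cs\setminus\vartheta}f\big\|_{L_2([0,1]^\vartheta)}^2 .$$
In \cite{H98,Z22}, components depending on fewer variables are first subtracted from $\cl_{\cs\setminus\vartheta}f$.
Since $\partial_\vartheta$ annihilates them, the two definitions agree.

\begin{theorem}[Empirical Koksma--Hlawka Inequality \cite{Z22}]\label{KH}
For $\bk$ and $f$ as above and any point sets $\cx,\cp\subset\br^s$ of sizes $N$ and $n$,
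$$\Big|\frac1N\sum_{\bx\in\cx}f(T_{\cx}(\bx))-\frac1n\sum_{\bm{\xi}\in\cp}f(T_{\cx}(\bm{\xi}))\Big|\le D(\cp;\cx,\bk)\,V_2(f,\bk).$$
\end{theorem}

The Cauchy--Schwarz argument behind Theorem~\ref{KH} is well known~\cite{H98,L20,Q26}, and we claim no novelty for it.
The Appendix gives a direct version for the variation $V_2$, so that both theorems of \cite{Z22} are proved here.

\section{Subsampling by Inversion}\label{Sect:Inversion}

The subsampling method of \cite{Z22} sends a design $\cd\subset C^s$ to $T_{\cx}^{-1}(\cd)$.
The rank transform of this set is $R(\cd)$, so the rounding map also controls the output of the method.

\begin{coro}\label{inversion}
Under the conditions of Theorem~\ref{main}, let $\cd\subset C^s$ have $n$ points and put $\cp=T_{\cx}^{-1}(\cd)$.
Then
$$\big|D^2(\cp;\cx,\bk)-D^2(\cd;\Fu,\bk)\big|\le 8Lc_1/N^*.$$
If $\cd$ has the least discrepancy among $n$-point sets in $C^s$, then every $n$-point set $\cp'\subset\br^s$ satisfies
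$$D^2(\cp;\cx,\bk)\le D^2(\cp';\cx,\bk)+12Lc_1/N^*.$$
\end{coro}

For $s=1$, condition (\ref{ind}) is automatic and $N^*\ge N/c_1$.
Moreover, the points $(2k-1)/(2n)$, $k=1,\dots,n$, minimize the centered, wrap-around and mixture discrepancies; see Zhou et al.~\cite{Z13}.
For bounded multiplicities, the corresponding sample quantiles are therefore optimal up to $O(1/N)$, which is the one-dimensional corollary in \cite{Z22}.

\section{Examples}\label{Sect:Examples}

In both examples, $s=1$, $\cx=\{1,\dots,N\}$ and $\cp=\{N\}$.
Thus $c_1=1$, $N^*=N$ and $T_{\cx}(\cp)=\{1\}$.

\bigskip
\noindent{\bf (A) The rate is exact.}\\
For $\bk(u,v)=uv$, a squared discrepancy is a squared difference of means.
Hence
$$D^2(T_{\cx}(\cp);\Fu,\bk)-D^2(\cp;\cx,\bk)=\frac14-\Big(\frac{N-1}{2N}\Big)^2=\frac{2N-1}{4N^2}\ge\frac1{4N}.$$

\noindent{\bf (B) The triangle inequality is not enough.}\\
The triangle inequality bounds the left side of (\ref{bound}) by
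\begin{equation}\label{triangle}
D(T_{\cx}(\cx);\Fu,\bk)\,\big[D(\cp;\cx,\bk)+D(T_{\cx}(\cp);\Fu,\bk)\big].
\end{equation}
Consider the fixed kernel
$$\bk(u,v)=uv+\sum_{k\ge1}\frac{\cos\big(2\pi2^k(u-v)\big)}{k^22^k},$$
which satisfies (\ref{lip}) with $L=1+2\pi\sum_k k^{-2}$.
Each summand is non-negative definite, so it contributes a non-negative amount to every squared discrepancy.
The summand $uv$ gives $D^2(T_{\cx}(\cp);\Fu,\bk)\ge1/4$.
For $N=2^k$, the function $e^{2\pi\mathrm{i}Nu}$ has mean $1$ on $T_{\cx}(\cx)$ and mean $0$ under $\Fu$, so the $k$th cosine gives $D^2(T_{\cx}(\cx);\Fu,\bk)\ge1/(k^2N)$.
Therefore (\ref{triangle}) is at least $1/(2\sqrt N\log_2N)$ for these $N$, and is not $O(1/N)$.

\section{Conclusion}\label{Sect:Conclusion}

Under joint independence, the GEFD is the generalized $\ell_2$-discrepancy with the uniform reference point rounded up to the grid of ranks.
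Its asymptotic equivalence to the classical criterion thus comes down to the mesh of that grid.
This view yields an explicit bound of the exact order for every Lipschitz kernel, and it shows in every dimension that inverting an optimal uniform design nearly minimizes the GEFD.

\section*{Appendix}

{\bf\textit{Proof of Theorem \ref{main}}}.
Put $\delta=c_1/N^*$.
Fix $j$ and consider the observations on the line through $\bx_1$ parallel to the $j$th axis.
By (\ref{ind}), conditioning on the other coordinates does not change the distribution of the $j$th, so the $j$th coordinates of these observations have ECDF $F_j$.
The line therefore carries at least $N_j$ observations, of which at most $c_1$ coincide, and every jump of $F_j$ is at most $c_1/N_j\le\delta$.
Since $F_j(x-)\le u\le F_j(x)$ at $x=F_j^{-1}(u)$, it follows that
\begin{equation}\label{round}
\|R(\bu)-\bu\|_\infty\le\delta\qquad\text{for all }\bu\in C^s.
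\end{equation}

If $\bU$ is uniform on $C^s$, then $T_{\cx}^{-1}(\bU)$ has distribution function $\prod_jF_j=F_{\cx}$, because $F_j^{-1}(u)\le x$ is equivalent to $u\le F_j(x)$ for $0<u\le1$.
So we may take $\bX=T_{\cx}^{-1}(\bU)$ and $\bX'=T_{\cx}^{-1}(\bU')$ in (\ref{gefd}).
Subtracting (\ref{uniform}) gives
\begin{align*}
&D^2(\cp;\cx,\bk)-D^2(T_{\cx}(\cp);\Fu,\bk)\\
&\qquad=\E\big[\bk(R(\bU),R(\bU'))-\bk(\bU,\bU')\big]-2\,\E\big[\bk(R(\bU),\bZ)-\bk(\bU,\bZ)\big].
\end{align*}
By (\ref{lip}), (\ref{round}) and symmetry, rounding one argument changes $\bk$ by at most $L\delta$.
The right side is thus at most $2L\delta+2L\delta$ in absolute value, which is (\ref{bound}).

For a product kernel, $M$ is finite because $K$ is Lipschitz in both variables.
Pass from $\bu$ to $\bu'$ one coordinate at a time.
Each of the $s$ steps changes $\bk(\cdot,\bv)$ by at most $c_2M^{s-1}\|\bu-\bu'\|_\infty$, which gives the stated $L$.
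\hfill$\square$

\bigskip
\noindent{\bf\textit{Proof of Theorem \ref{KH}}}.
Put $e_u(t)=t-\mathbf{1}\{t>u\}$ and $g_u=\lambda'+e_u$.
Integration by parts gives $\int_0^1e_uh'=h(u)-\int_0^1h$ for $h\in H^1[0,1]$, and in particular $\int_0^1e_u\lambda'=\lambda(u)$.
Also,
$$\int_0^1e_ue_v=\frac13+\frac{u^2+v^2}{2}-\max(u,v)=\tfrac12B_2(|u-v|)+B_1(u)B_1(v).$$
By the definition of $\cl$ and by (\ref{family}), these identities say that
\begin{equation}\label{onedim}
h(u)=\cl h+\int_0^1g_uh',\qquad K(u,v)=1+\beta^2\int_0^1g_ug_v.
\end{equation}
In the Hilbert space $\bigoplus_{\vartheta\ne\emptyset}L_2([0,1]^\vartheta)$, define
$$\Phi(\bu)=\Big(\beta^{|\vartheta|}\prod_{j\in\vartheta}g_{u_j}(t_j)\Big)_{\vartheta\ne\emptyset},\qquad
\Psi=\big(\beta^{-|\vartheta|}\partial_\vartheta\cl_{\cs\setminus\vartheta}f\big)_{\vartheta\ne\emptyset},$$
so that $\|\Psi\|=V_2(f,\bk)$.
Multiplying (\ref{onedim}) over the coordinates yields
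$$f(\bu)=\cl_{\cs}f+\langle\Phi(\bu),\Psi\rangle,\qquad \bk(\bu,\bv)=1+\langle\Phi(\bu),\Phi(\bv)\rangle.$$
The first identity is obtained for $f(\bu)=\prod_jh_j(u_j)$, and extends to all admissible $f$ by linearity and continuity.

Let $\nu$ be the empirical measure of $T_{\cx}(\cx)$ minus that of $T_{\cx}(\cp)$, and put $\phi=\int\Phi\dd\nu$.
Since $\nu$ has total mass zero, the constants drop out.
Thus $\int f\dd\nu=\langle\phi,\Psi\rangle$ and $D^2(\cp;\cx,\bk)=\iint\bk\dd\nu\dd\nu=\|\phi\|^2$, and the Cauchy--Schwarz inequality finishes the proof.
\hfill$\square$

\bigskip
\noindent{\bf\textit{Proof of Corollary \ref{inversion}}}.
Again put $\delta=c_1/N^*$.
By (\ref{lip}) and (\ref{round}), rounding $\bZ$ and $\bZ'$ in (\ref{uniform}) gives $|D^2(R(\cd);\Fu,\bk)-D^2(\cd;\Fu,\bk)|\le4L\delta$.
As $T_{\cx}(\cp)=R(\cd)$, adding (\ref{bound}) proves the first claim.
If $\cd$ is optimal, then
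$$D^2(\cd;\Fu,\bk)\le D^2(T_{\cx}(\cp');\Fu,\bk)\le D^2(\cp';\cx,\bk)+4L\delta,$$
and the second claim follows from the first.
\hfill$\square$

\end{document}
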